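\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Global Reduction of Regular, Proper Mixed Constraints to Pure Control Constraints: One Additional Controlled State Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonalli, H\'eriss\'e and Tr\'elat rewrote the angle of attack constraint of a launch vehicle as a pure control constraint in two local charts, and proved that the local adjoint vectors can be chosen to come from a global one. We make this reduction global, on any connected state manifold, for every smooth mixed constraint that satisfies the rank condition and has nonempty, locally uniformly bounded control sets. After adding one state, driven by one unconstrained control, a single invertible feedback makes the constraint pure. The extended manifold depends only on the state manifold, every trajectory lifts to it, and the multipliers of the two problems are in bijection. The additional state cannot be omitted in general. Without it, and for connected control sets, the least number of charts, invertible or not, is the Schwarz genus of the constraint. A fleet of $J$ launch vehicles with arbitrary nonzero positions and velocities needs exactly $J+1$ invertible charts, but only one additional state.
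\end{abstract}

\section{Introduction}

\subsection{Mixed Control-State Constraints and Local Charts}

\IEEEPARstart{I}{ndirect} methods rest on the Pontryagin Maximum Principle (PMP), which is simplest when the control ranges over a fixed set \cite{PBGM,AS}. In guidance problems this set often moves with the state. For instance, the axis of a launch vehicle must stay in a cone around its velocity. Such \emph{mixed control-state constraints} bring further multipliers into the adjoint equation \cite{Dmitruk}.

One remedy is a state-dependent change of control which freezes the control set. For the angle of attack, Euler angles provide one, away from their singularities. Bonalli, H\'eriss\'e and Tr\'elat \cite{BHT} added a second system of angles. Their main result \cite[Theorem~1]{BHT} states that an optimal trajectory of their guidance problem has a multiplier whose expressions in the two charts satisfy the classical PMP. A shooting method can therefore pass from one local problem to the other.

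That theorem concerns one constraint and two given charts, and it goes from the global formulation to the local ones. We ask which constraints can be treated in this way, whether the formulations have exactly the same multipliers, and whether the local problems can be replaced by a single one.

\subsection{Earlier Work and the Global Obstruction}

Necessary conditions for mixed constraints are known under hypotheses much weaker than the rank condition (see, e.g., \cite{CdP,LiYe} and, for weak forms of the PMP, \cite{DO,MdO,BC}). We do not claim to improve on these existence results for multipliers. Our subject is the reduction to pure control constraints.

Local reductions follow from the implicit function theorem; a recent use of such charts is \cite{JHKL}. Global Lipschitz parametrizations, in general not invertible, are known for Lipschitz maps with convex values \cite[Chapter~9]{AF}. The independence of extremals from the parametrization was studied by {\L}ojasiewicz \cite{Loj}.

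The obstruction to a global reduction is topological. The admissible state-control pairs form a bundle over the states, a viewpoint that goes back to Brockett \cite{Brockett}, and this bundle may be nontrivial. For one vehicle, it can be trivialized by carrying a frame along the velocity, as in the nonsingular equations of motion of Miller and Rao \cite{MR}. This uses the rotational symmetry of the constraint and costs one more state per vehicle. We know of no earlier result for general constraints with a number of additional states independent of the problem.

\subsection{Statement of Contributions}

Let the states form a connected manifold of dimension $n$. Constraints are closed, with nonempty and locally uniformly bounded control sets. We call a constraint \emph{reducible} if it can be made pure near each state by a smooth invertible feedback. Every smooth constraint satisfying the rank condition is reducible (Proposition~\ref{prop:local}).

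\noindent 1) \emph{Exact equivalence of the formulations:} For a reducible constraint, pullback is a bijection between the multipliers of the mixed problem and those of any smooth reformulation with pure control constraints (Theorem~\ref{thm:equiv}). The reformulation may be noninvertible and may have additional states.

\noindent 2) \emph{A single global problem:} Every reducible constraint is made pure by one invertible feedback on a manifold of dimension $n+1$, with one additional unconstrained control (Theorem~\ref{thm:main}). All trajectories lift, from every initial point. Reducibility is necessary, and $n+1$ cannot be lowered in general. This is our main result. Together with Theorem~\ref{thm:equiv}, it contains \cite[Theorem~1]{BHT}.

\noindent 3) \emph{The number of charts:} Without additional states, $n+1$ invertible charts suffice for a reducible constraint. Under the rank condition and for connected control sets, the least number of charts, invertible or not, is the Schwarz genus of the constraint, which is at most $\lfloor n/2\rfloor+1$. Both bounds are attained (Theorem~\ref{thm:charts}).

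The computation behind 1) extends that of \cite{BHT}. Trivialization by parallel transport is due to Ehresmann \cite{Ehresmann}. The genus and its estimates by dimension and by cup products are due to Schwarz \cite{Schwarz}, and were brought to motion planning by Farber \cite{Farber}. The main new ingredient is the manifold in 2), which in general cannot be a fiber bundle over the states.

\subsection{Structure of the Paper}

Section~\ref{sec:problem} defines the problem and its reformulations, and Section~\ref{sec:pmp} compares their multipliers. Section~\ref{sec:global} gives the global reductions, which Section~\ref{sec:vehicle} makes explicit for launch vehicles. Section~\ref{sec:concl} lists open questions. The longer proofs are in the Appendix.

\section{Optimal Control Problem}\label{sec:problem}

\subsection{Dynamics and Constraints}

Smooth means $C^\infty$. Manifolds are nonempty, Hausdorff, second countable and, unless stated otherwise, smooth and without boundary. Let $N$ be a connected manifold of dimension $n\ge1$, let $\C\subseteq N\times\R^m$, and put $U(q)=\{u:(q,u)\in\C\}$. The following is assumed throughout.

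\begin{assumption}\label{ass:proper}
The set $\C$ is closed, and its projection to $N$ is onto and proper.
\end{assumption}

Problem (\textbf{OCP}) is to minimize $g(T,q(T))$ subject to
\begin{equation}\label{eq:dyn}
\dot q(t)=f(t,q(t),u(t)),\qquad u(t)\in U(q(t))\quad\text{a.e.},
\end{equation}
and to $q(0)=q_0$, $q(T)\in M$. Here $f(t,q,u)\in T_qN$ and $g$ are of class $C^1$, $M$ is a submanifold of $N$, and $T>0$ is fixed or free. A \emph{trajectory} is a solution $(q,u)$ of \eqref{eq:dyn} on a compact interval, with $q$ Lipschitz and $u$ measurable. It is \emph{admissible} if it meets the endpoint conditions.

We call $\C$ \emph{regular} if
\[
\C=\{(q,u): c_i(q,u)=0\ (1\le i\le l_0),\quad c_i(q,u)\le0\ (l_0<i\le l)\}
\]
for smooth functions $c_i$ satisfying the \emph{rank condition}: at each point of $\C$, the covectors $\partial_uc_i$ of the constraints that vanish there are linearly independent.

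\subsection{Models with Pure Control Constraints}

A \emph{model} of $\C$ consists of a manifold $X$, a smooth submersion $\pi:X\to N$, a compact set $W\subseteq\R^{m'}$ and a smooth map $\Phi:X\times\R^{m'}\to\R^m$ such that
\[
\Phi(x,W)=U(\pi(x))\qquad\text{for all }x\in X.
\]
It has $\dim X-n$ \emph{additional states}. A model is:
\begin{itemize}
\item \emph{invertible} if there is a smooth map $\Psi:X\times\R^m\to\R^{m'}$ with $\Psi(x,\Phi(x,w))=w$ for all $x\in X$, $w\in W$;
\item a \emph{chart} if $\pi$ is a diffeomorphism onto an open subset of $N$, called its domain;
\item \emph{complete} if, for every Lipschitz path $q:[0,T]\to N$ and every $x_0\in\pi^{-1}(q(0))$, there is a Lipschitz path $x$ with $x(0)=x_0$ and $\pi\circ x=q$.
\end{itemize}
The constraint is \emph{reducible} if the domains of its invertible charts cover $N$.

Given a model, choose a smooth right inverse $\sigma_x$ of $d\pi_x$ and finitely many smooth vector fields $Y_j$ spanning $\ker d\pi$ at each point. The associated control system is
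\begin{equation}\label{eq:model}
\dot x=\sigma_xf\big(t,\pi(x),\Phi(x,w)\big)+\sum_j\nu_jY_j(x),\qquad w\in W,\quad \nu_j\in\R,
\end{equation}
with bounded measurable controls. For a chart there is no $\nu_j$. Given $x_0\in\pi^{-1}(q_0)$, problem (\textbf{OCP})$_X$ is to minimize $g(T,\pi(x(T)))$ subject to \eqref{eq:model}, $x(0)=x_0$ and $x(T)\in\pi^{-1}(M)$. It has only pure control constraints. A trajectory $(x,w,\nu)$ of \eqref{eq:model} projects to the trajectory $(\pi(x),\Phi(x,w))$ of \eqref{eq:dyn}, and is called a \emph{lift} of it.

\section{Pontryagin Maximum Principle in Arbitrary Models}\label{sec:pmp}

\subsection{Global Formulation}

A covector $\omega$ is \emph{normal} to a set $A$ at $z\in A$ if, in local coordinates, $\omega\cdot(z'-z)\le o(|z'-z|)$ as $z'\to z$ in $A$. We will use repeatedly the following consequence of the definition:
\begin{equation}\label{eq:fermat}
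\omega\circ d\phi_y=0\quad\text{for every smooth map $\phi$ from a manifold into $A$ with $\phi(y)=z$.}
\end{equation}

Let $H(t,q,p,u)=p\cdot f(t,q,u)$. An \emph{adjoint arc} of a trajectory $(q,u)$ is an absolutely continuous curve $p(t)\in T^*_{q(t)}N$ such that, almost everywhere,
\begin{gather}
(\dot p+\partial_qH,\ \partial_uH)\ \text{ is normal to $\C$ at }(q(t),u(t)),\label{eq:adj}\\
H(t,q(t),p(t),u(t))=\max_{u'\in U(q(t))}H(t,q(t),p(t),u').\label{eq:max}
\end{gather}
The covector $\dot p+\partial_qH$ does not depend on the coordinates: it is the difference, which is vertical in $T^*N$, between the velocity of $(q,p)$ and the Hamiltonian vector field of $H(t,\cdot,\cdot,u(t))$.

A \emph{multiplier} of an admissible trajectory is a pair $(p,p^0)\ne0$, where $p$ is an adjoint arc and $p^0\le0$, such that
\begin{equation}\label{eq:trans}
p(T)-p^0\partial_qg\perp T_{q(T)}M,
\qquad
\max_{U(q(T))}H(T,q(T),p(T),\cdot)=-p^0\partial_tg\ \text{ if $T$ is free}.
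\end{equation}

For a regular constraint these are the usual conditions, as stated in \cite{Dmitruk,BHT}. Indeed, the normals to $\C$ are then the covectors $-\sum_i\mu_i\,dc_i$ with $\mu_i\le0$ and $\mu_ic_i=0$ for $i>l_0$ \cite[Theorem~6.14]{RW}. Hence \eqref{eq:adj} reads
\begin{equation}\label{eq:mu}
\dot p=-\partial_qH-\mu\cdot\partial_qc,\qquad \partial_uH+\mu\cdot\partial_uc=0.
\end{equation}
The second equation determines $\mu(t)$ uniquely and measurably. Moreover $\mu\in L^\infty$, because any given set of constraints vanishes on a compact part of $\C$ over $q([0,T])$, where its gradients in $u$ are uniformly independent.

For a model, we use the classical notions. Write \eqref{eq:model} as $\dot x=F(t,x,w,\nu)$. An adjoint arc is an absolutely continuous curve $\lambda(t)\in T^*_{x(t)}X$ such that, almost everywhere, $\dot\lambda=-\lambda\,\partial_xF$ and $(w(t),\nu(t))$ maximizes $\lambda\cdot F$. A multiplier is a pair $(\lambda,p^0)\neq0$, $p^0\le0$, satisfying also the analog of \eqref{eq:trans}.

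\subsection{Reducible Constraints}

A \emph{connection} for $\C$ is a smooth family of linear maps $L(q,u):T_qN\to\R^m$, defined on $N\times\R^m$, such that
\begin{equation}\label{eq:conn}
\eta+\xi L(q,u)=0\quad\text{whenever $(\eta,\xi)$ is normal to $\C$ at $(q,u)$.}
\end{equation}

\begin{proposition}\label{prop:local}
A constraint is reducible if and only if it has a connection. Every regular constraint is reducible.
\end{proposition}

The proof is in Appendix~\ref{app:local}. Reducible constraints need not be regular, since $W$ may be any compact set.

\begin{remark}
Only the rank condition makes the existence of models stable under perturbation. Suppose that it fails at $(q_*,u_*)\in\C$, so that $\mu\cdot\partial_uc=0$ for some $\mu\ne0$ supported on the vanishing constraints. Replace $c$ by $c+a(q)$, where $a$ is arbitrarily small, $a(q_*)=0$ and $\mu\cdot(\partial_qc+da)\neq0$ at this point. A model with $q_*\in\pi(X)$ would give a smooth local feedback $\phi$ satisfying the new constraints, with $\phi(q_*)=u_*$. The vanishing components of $c(q,\phi(q))+a(q)$ would be maximal at $q_*$. Differentiating them gives $\mu\cdot(\partial_qc+da)=0$, a contradiction.
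\end{remark}

\subsection{Equivalence between the Formulations}

\begin{theorem}\label{thm:equiv}
Let $\C$ be reducible, and consider any model, invertible or not. Let $(x,w,\nu)$ be a lift of a trajectory $(q,u)$ on a compact interval. Then
\begin{equation}\label{eq:pull}
\lambda(t)=p(t)\circ d\pi_{x(t)}
\end{equation}
is a bijection from the adjoint arcs of $(q,u)$ onto those of $(x,w,\nu)$. If the lift is admissible, $(p,p^0)\mapsto(\lambda,p^0)$ is a bijection between their multipliers. Finally, for any connection $L$, and in the presence of \eqref{eq:max}, condition \eqref{eq:adj} is equivalent to
\begin{equation}\label{eq:adjL}
\dot p=-\partial_qH-\partial_uH\,L(q,u).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:equiv}. Its idea is that maximality makes $\partial_uH$ normal to $U(q)$, and that such a normal extends in exactly one way to a normal to $\C$. Every model computes this same extension. Optimality plays no role, so a model neither creates nor loses extremals among the trajectories that it lifts.

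\section{Global Reduction to Pure Control Constraints}\label{sec:global}

\subsection{Reduction with One Additional State}

\begin{theorem}\label{thm:main}
Let $N$ be a connected manifold of dimension $n$.
\begin{enumerate}
\item There are a manifold $X$ of dimension $n+1$ and a local diffeomorphism $(\pi,\zeta):X\to N\times\R$, depending only on $N$, such that every reducible constraint on $N$ has a complete invertible model $(X,\pi,W,\Phi)$. Conversely, a constraint having a complete invertible model, of any dimension, is reducible.
\item If $N$ is simply connected, there are an open set $X\subseteq N\times\R$ and a function $R:N\to\R$, depending only on $N$, such that every reducible constraint has an invertible model on $X$, with $\pi$ the projection, and every Lipschitz path $q$ in $N$ has a Lipschitz lift starting at $(q(0),\zeta_0)$ whenever $\zeta_0\ge R(q(0))$.
\item There is a regular constraint, on a simply connected manifold, which has no complete invertible model without additional states.
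\end{enumerate}
\end{theorem}

In 1) and 2), we choose $\sigma$ and $Y_1$ so that \eqref{eq:model} reads, in the local coordinates $(q,\zeta)$,
\begin{equation}\label{eq:ext}
\dot q=f(t,q,\Phi(x,w)),\qquad\dot\zeta=\nu,\qquad (w,\nu)\in W\times\R.
\end{equation}

Statements 1) and 2) are proved in Appendices~\ref{app:tree} and~\ref{app:open}, and 3) is part of Proposition~\ref{prop:fleet} below. Parallel transport yields an invertible model as soon as $\pi$ is homotopic to a constant. The difficulty is to combine this with the lifting of all paths when the fibers have dimension one. For 1), we assemble $X$ from sheets of the form box $\times$ interval, arranged along a tree. An interval has only two ends, so over a given point a sheet can lead to only two others. We place these over the two halves of its box, slightly enlarged. The enlargement lets a path leave the box, and the halving prevents the boxes from growing.

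\begin{corollary}\label{cor:main}
Let $\C$ be reducible. Take the model of Theorem~\ref{thm:main}.1 and any $x_0\in\pi^{-1}(q_0)$. The admissible trajectories of (\textbf{OCP}) are exactly the projections of those of (\textbf{OCP})$_X$, and the same holds for optimal trajectories. Every optimal trajectory of (\textbf{OCP}) has a multiplier $(p,p^0)$, and \eqref{eq:pull} turns $p$ into an adjoint arc of every lift, in every model, on every subinterval.
\end{corollary}

\emph{Proof:} Let $(q,u)$ be admissible. Lift $q$ to a Lipschitz path $x$ from $x_0$, and put $w=\Psi(x,u)$ and $\nu=\frac{d}{dt}\zeta(x)$. This is an admissible lift. Projection preserves admissibility and cost, so a lift is optimal exactly when its projection is. The classical PMP \cite{PBGM,AS,Sussmann} gives a multiplier for an optimal lift, and Theorem~\ref{thm:equiv} gives the remaining assertions. $\Box$

The same proof applies to Theorem~\ref{thm:main}.2, with $x_0=(q_0,\zeta_0)$ and $\zeta_0\ge R(q_0)$. Applying the last assertion of Corollary~\ref{cor:main} to the two Euler charts of \cite{BHT}, and using \eqref{eq:mu}, we recover \cite[Theorem~1]{BHT}.

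\begin{remark}
The regularity of $f$ in $t$ serves only to invoke the classical PMP. The models do not depend on $f$, and Theorem~\ref{thm:equiv} holds with the same proof when $f$ is merely measurable in $t$, as for a thrust cut-off.
\end{remark}

\subsection{Reduction without Additional States}

A \emph{continuous feedback} on $V\subseteq N$ is a continuous map $s:V\to\R^m$ with $s(q)\in U(q)$. The \emph{Schwarz genus} of $\C$ is the least number of open sets, each carrying a continuous feedback, that cover $N$. Neither these sets nor the domains of charts are required to be connected.

\begin{theorem}\label{thm:charts}
\begin{enumerate}
\item If $\C$ is reducible, $N$ is covered by the domains of $n+1$ invertible charts.
\item Let $\C$ be regular, with connected control sets of dimension $k$. A nonempty open set is the domain of a chart if and only if it carries a continuous feedback, and $W$ can then be taken to be the closed unit ball of $\R^k$. Hence the least number of charts covering $N$ is the Schwarz genus of $\C$. It is at most $\lfloor n/2\rfloor+1$, and it is $1$ if the control sets are contractible.
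\item For every $n$, each of the bounds $n+1$ and $\lfloor n/2\rfloor+1$ is attained by a regular constraint with connected control sets.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:charts}. For 2), the ball is divided into regions. Each region parametrizes part of the control set over part of the domain, and is collapsed onto the given feedback elsewhere.

\section{Launch Vehicle Application}\label{sec:vehicle}

\subsection{Obstructions for a Fleet of Vehicles}

Consider $J\ge1$ vehicles with positions $\bm r_i\ne0$, velocities $\bm v_i\neq0$ and body axes $\bm u_i$. Thus $N=(\R^3\setminus\{0\})^{2J}$, which is simply connected. With $\bm e_i=\bm v_i/|\bm v_i|$ and $0<\alpha<\pi/2$, the angle of attack constraints are
\begin{equation}\label{eq:aoa}
|\bm u_i|^2=1,\qquad \bm u_i\cdot\bm e_i\ge\cos\alpha,\qquad i=1,\dots,J.
\end{equation}
They are regular. The constraint of \cite{BHT} is the case $J=1$, restricted to an open subset of $N$.

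\begin{proposition}\label{prop:fleet}
For \eqref{eq:aoa}, the least number of invertible charts covering $N$ is $J+1$. The least number of additional states of a complete invertible model is $1$. If $J\ge2$, no invertible model with one additional state is a locally trivial fibration over $N$.
\end{proposition}

The proof is in Appendix~\ref{app:fleet}.

\subsection{Explicit Global Models}

For unit vectors $\bm a\ne-\bm b$, the matrix
\[
\mathcal R(\bm a,\bm b)=I+S+\frac{S^2}{1+\bm a\cdot\bm b},\qquad S=\bm b\bm a^\top-\bm a\bm b^\top,
\]
is a rotation taking $\bm a$ to $\bm b$. Let $\bm I=(1,0,0)$ and $W_1=\{\bm w\in S^2:\bm w\cdot\bm I\ge\cos\alpha\}$. We let the singular direction of the frame travel along the spiral
\[
\bm P(\zeta)=\frac{(\cos\zeta,\ \sin\zeta,\ e^{-\zeta})}{\sqrt{1+e^{-2\zeta}}}.
\]
On $X=\{(q,\zeta):\bm e_i\ne\bm P(\zeta)\text{ for all }i\}$, the feedback
\begin{equation}\label{eq:spiral}
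\bm u_i=\mathcal R(-\bm P(\zeta),\bm e_i)\,\mathcal R(\bm I,-\bm P(\zeta))\,\bm w_i,\qquad \bm w_i\in W_1,
\end{equation}
defines an invertible model. Since $\bm P$ is injective, each state excludes at most $J$ values of $\zeta$. As $\zeta\to+\infty$, the spiral accumulates at every point of the equator, hence at a point different from all the $\bm e_i$. By Lemma~\ref{lem:lift} in Appendix~\ref{app:open}, this model has the lifting property of Theorem~\ref{thm:main}.2. One integrator thus serves the whole fleet.

If invertibility is given up, no additional state is needed. Let $\Pi_i=I-\bm e_i\bm e_i^\top$. Then
\begin{equation}\label{eq:ball}
\bm u_i=\sin\alpha\,\Pi_i\bm w_i+\sqrt{1-\sin^2\alpha\,|\Pi_i\bm w_i|^2}\;\bm e_i,\qquad \bm w_i\in\R^3,\quad|\bm w_i|\le1,
\end{equation}
extended smoothly to all $\bm w_i$, is a chart with domain $N$. Theorem~\ref{thm:equiv} applies to both \eqref{eq:spiral} and \eqref{eq:ball}.

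Finally, rotating $\bm u_i$ together with $\bm e_i$ preserves \eqref{eq:aoa}. Hence $\delta\bm u_i=|\bm v_i|^{-2}(\bm v_i\times\delta\bm v_i)\times\bm u_i$ is a connection, and \eqref{eq:adjL} becomes
\[
\dot{\bm p}_{\bm r_i}=-\partial_{\bm r_i}H,\qquad
\dot{\bm p}_{\bm v_i}=-\partial_{\bm v_i}H-\frac{(\bm u_i\times\partial_{\bm u_i}H)\times\bm v_i}{|\bm v_i|^2}.
\]
These equations hold on all of $N$ and contain no constraint multiplier.

\section{Conclusions and Perspectives}\label{sec:concl}

Under Assumption~\ref{ass:proper}, a mixed constraint that can be made pure locally by smooth invertible feedbacks can be made pure globally, with the same multipliers, at the price of one controlled state. The PMP leaves the additional control undetermined, since its only task is to keep the trajectory in $X$. We have not studied the numerical performance of these models.

We do not know whether, for every simply connected $N$, a model can be at once complete, invertible and an open subset of $N\times\R$. It would also be useful to treat Lipschitz models of constraints whose gradients are only positively linearly independent, such as simultaneous bounds on the angle of attack and on the load factor.

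\appendix

\subsection{Connections and Parallel Transport}\label{app:local}

We use Bony's invariance theorem \cite{Bony}: if a smooth vector field is annihilated by all the normals to a closed set, then each of its integral curves that meets the set is contained in it.

Let $L$ be a connection. By Assumption~\ref{ass:proper}, we can multiply it by a smooth function equal to $1$ on $\C$ whose support is proper over $N$. For a smooth path $\gamma:[0,1]\to N$, the equation $\dot u=L(\gamma,u)\dot\gamma$ then has compact support in $u$. Its time-one map $\mathcal P_\gamma$ is a diffeomorphism of $\R^m$. This map and its inverse depend smoothly on any parameters of $\gamma$.

In local coordinates, \eqref{eq:conn} says that the vector field $(1,\dot\gamma(t),L(q,u)\dot\gamma(t))$ is annihilated by the normals to $\R\times\C$. By Bony's theorem,
\begin{equation}\label{eq:transport}
\mathcal P_\gamma\big(U(\gamma(0))\big)=U(\gamma(1)).
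\end{equation}

\begin{lemma}\label{lem:null}
Suppose that $\C$ has a connection, and let $q_*\in N$. If a submersion $\pi:X\to N$ is homotopic to a constant, there is an invertible model $(X,\pi,U(q_*),\Phi)$ in which each $\Phi(x,\cdot)$ is a diffeomorphism of $\R^m$.
\end{lemma}

\emph{Proof:} Since $N$ is connected, $\pi$ is homotopic to the constant $q_*$. The homotopy can be taken smooth \cite[Chapter~6]{Lee}. It gives paths $\gamma_x$ from $q_*$ to $\pi(x)$. Put $\Phi(x,\cdot)=\mathcal P_{\gamma_x}$ and $\Psi(x,\cdot)=\mathcal P_{\gamma_x}^{-1}$, and use \eqref{eq:transport}. $\Box$

\emph{Proof of Proposition~\ref{prop:local}:} If there is a connection, Lemma~\ref{lem:null} gives an invertible chart on every coordinate ball.

Conversely, in an invertible chart put $L(q,u)=\partial_q\Phi(q,w)|_{w=\Psi(q,u)}$. Applying \eqref{eq:fermat} to $q'\mapsto(q',\Phi(q',w))$ gives \eqref{eq:conn}. This condition is affine in $L$, so a partition of unity on $N$ yields a global connection.

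Now let $\C$ be regular and $z\in\C$. Let $c_I$ collect the constraints vanishing at $z$. On a neighborhood of $z$, the other constraints are negative and $\partial_uc_I$ has a smooth right inverse $B$. There, $L=-B\,\partial_qc_I$ satisfies \eqref{eq:conn}, because all normals are combinations of the $dc_i$, $i\in I$. Take $L=0$ on the complement of $\C$, and use a partition of unity on $N\times\R^m$. $\Box$

\subsection{Proof of the Equivalence between the Formulations}\label{app:equiv}

\begin{lemma}\label{lem:normal}
Let $L$ be a connection. If $\xi$ is normal to $U(q)$ at $u$, then $(-\xi L(q,u),\xi)$ is normal to $\C$ at $(q,u)$.
\end{lemma}

\emph{Proof:} For $q'$ near $q$, let $\Psi(q',\cdot)$ be the transport along the coordinate segment from $q'$ to $q$. Then $\Psi$ is smooth, maps $\C$ into $U(q)$, and $\Psi(q,\cdot)$ is the identity. So for $(q',u')\in\C$,
\[
\xi\cdot(\Psi(q',u')-u)\le o(|q'-q|+|u'-u|).
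\]
Expanding $\Psi$ shows that $(\xi\,\partial_q\Psi(q,u),\xi)$ is normal to $\C$. By \eqref{eq:conn}, its first component is $-\xi L(q,u)$. $\Box$

\emph{Proof of Theorem~\ref{thm:equiv}:} Fix a connection $L$. At a time where \eqref{eq:max} holds, $\xi=\partial_uH$ is normal to $U(q)$ at $u$. Then \eqref{eq:adj} implies \eqref{eq:adjL} by \eqref{eq:conn}, and the converse follows from Lemma~\ref{lem:normal}.

Let $\lambda$ be an adjoint arc of the lift. Maximality in the unconstrained variables $\nu_j$ gives $\lambda\cdot Y_j(x)=0$ almost everywhere, hence everywhere by continuity. Thus $\lambda$ vanishes on $\ker d\pi$ and has the form \eqref{eq:pull} for a unique $p$. It remains to show, for curves related by \eqref{eq:pull}, that $\lambda$ is an adjoint arc if and only if $p$ is.

This is a local question in time. Choose coordinates $x=(q,y)$ in which $\pi$ is the projection. Then $\lambda=(p,0)$, so the two curves are absolutely continuous together. Moreover
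\[
(p,0)\cdot F(t,x,w,\nu)=H(t,q,p,\Phi(x,w))
\]
identically in $(x,w,\nu)$. Since $\Phi(x,W)=U(q)$, the two maximality conditions are equivalent, with the same maximum. The adjoint equation of the model is
\begin{equation}\label{eq:adjmodel}
\dot p=-\partial_qH-\xi\,\partial_q\Phi,\qquad 0=\xi\,\partial_y\Phi.
\end{equation}
Under maximality, apply \eqref{eq:fermat} to the normal of Lemma~\ref{lem:normal} and to the map $x'\mapsto(\pi(x'),\Phi(x',w(t)))$, which takes values in $\C$. We obtain $\xi\,\partial_q\Phi=\xi L$ and $\xi\,\partial_y\Phi=0$. Hence \eqref{eq:adjmodel} is equivalent to \eqref{eq:adjL}.

Finally, $\lambda(T)-p^0\partial_x[g(T,\pi(x))]=(p(T)-p^0\partial_qg)\circ d\pi$, and $d\pi$ maps the tangent space of $\pi^{-1}(M)$ onto that of $M$. So the first conditions in \eqref{eq:trans} correspond. The second ones do because the maxima agree. Nontriviality is preserved because $d\pi$ is onto. $\Box$

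\subsection{Construction of the Complete Model}\label{app:tree}

We prove Theorem~\ref{thm:main}.1, starting with the converse. In a complete model $\pi$ is onto, because $N$ is connected. Composing $\Phi$ and $\Psi$ with local sections of $\pi$ gives invertible charts covering $N$.

For the direct statement, by Proposition~\ref{prop:local} and Lemma~\ref{lem:null}, it suffices to construct $X$ and $(\pi,\zeta)$ such that $\pi$ is homotopic to a constant and lifts all Lipschitz paths from all initial points.

Embed $N$ in some $\R^D$. Let $G$ be an open neighborhood of $N$ with a smooth retraction $\rho:G\to N$ \cite[Chapter~6]{Lee}. Distances in $\R^D$ refer to the maximum norm.

\subsubsection{A Tree of Boxes}
A \emph{box} is a product $Q$ of $D$ bounded, nonempty open intervals with $\overline Q\subset G$. Let $|Q|$ be the sum of its $D$ side lengths, and
\[
\delta(Q)=\tfrac14\min\{1,\operatorname{dist}(Q,\R^D\setminus G)\}>0.
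\]
Bisect a longest side of $\overline Q$, obtaining closed halves $E^+$ and $E^-$. The \emph{child} $Q^\pm$ is the open $2\delta(Q)$-neighborhood of $E^\pm$. Its \emph{core} $K_{Q^\pm}$ is the closed $\delta(Q)$-neighborhood of $E^\pm$. The children are boxes, and
\begin{equation}\label{eq:contract}
|Q^\pm|\le\Big(1-\frac1{2D}\Big)|Q|+4D\,\delta(Q).
\end{equation}
Start from one box meeting $N$, give it the empty core, and iterate. This produces an infinite binary tree $\mathcal T$. Different vertices are regarded as different boxes, even if they coincide as sets. The open sets
\[
O_Q^\pm=(Q\setminus K_Q)\cap\operatorname{int}K_{Q^\pm}
\]
satisfy
\begin{equation}\label{eq:exits}
O_Q^+\cup O_Q^-=Q\setminus K_Q,\qquad O_Q^\pm\subseteq Q\cap K_{Q^\pm}.
\end{equation}

\subsubsection{The Manifold}
Give the root the height $0$, and put $h_{Q^\pm}=h_Q\pm5$. For each $Q$, define a \emph{sheet} and two \emph{bridges}, which are open subsets of $G\times\R$:
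\[
S_Q=Q\times(h_Q-2,h_Q+2),\qquad
B_Q^\pm=O_Q^\pm\times\{\zeta:1<\pm(\zeta-h_Q)<4\}.
\]
Take the disjoint union of all these pieces. Identify a point of $B_Q^\pm$ with the point of $S_Q$, or of $S_{Q^\pm}$, that has the same coordinates, when there is one. Call the quotient $\widehat X$.

A point of a bridge is identified with at most one point of a sheet, since $S_Q$ and $S_{Q^\pm}$ occupy disjoint heights. A point of $S_Q$ is identified with at most one point of a bridge. Indeed, $B_Q^+$ and $B_Q^-$ occupy disjoint heights and lie over $Q\setminus K_Q$, whereas the bridge from the parent of $Q$ lies over $K_Q$. So transitivity creates no further identification, and each piece embeds as an open subset of $\widehat X$.

The coordinates define a local homeomorphism $(\hat\pi,\zeta):\widehat X\to G\times\R$, which is injective on the union of any two pieces that meet. Thus two distinct points either lie in disjoint pieces or are separated by this map, and $\widehat X$ is Hausdorff. There are countably many pieces and the transition maps are identities. Hence $\widehat X$ is a manifold and $(\hat\pi,\zeta)$ is a local diffeomorphism.

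Put $X=\hat\pi^{-1}(N)$ and $\pi=\hat\pi|_X$. Then $X$ is a manifold of dimension $n+1$, and $(\pi,\zeta):X\to N\times\R$ is a local diffeomorphism.

\subsubsection{The Projection Is Homotopic to a Constant}
Regard $\mathcal T$ as a topological tree. Define $\tau:\widehat X\to\mathcal T$ by sending $S_Q$ to the vertex $Q$, and the part $2\le\pm(\zeta-h_Q)\le3$ of $B_Q^\pm$ to the edge from $Q$ to $Q^\pm$, affinely in $\zeta$. This map is continuous on each piece, hence continuous.

Define $\beta:\mathcal T\to G$ by sending each vertex to the center of its box, and extending affinely along edges. The center of $Q^\pm$ is that of $E^\pm$, so the edge from $Q$ to $Q^\pm$ is mapped into $Q$.

For $x$ in $S_Q$ or $B_Q^\pm$, both $\hat\pi(x)$ and $\beta(\tau(x))$ lie in the convex set $Q\subset G$. The straight-line homotopy from $\hat\pi$ to $\beta\circ\tau$ therefore stays in $G$. Since $\mathcal T$ is contractible, $\hat\pi$ is homotopic to a constant in $G$. Hence $\pi=\rho\circ\hat\pi|_X$ is homotopic to a constant in $N$.

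\subsubsection{Lifting of Paths}
Let $q:[0,T]\to N$ be Lipschitz, and let $x_0$ lie over $q(0)$. Over $O_Q^\pm$, the pieces $S_Q$, $B_Q^\pm$ and $S_{Q^\pm}$ together form the product of $O_Q^\pm$ with an interval. Suppose that the lift is in this product at a time $t<T$. The path stays in $O_Q^\pm$ for a short time, during which we can move $\zeta$ to $h_{Q^\pm}$ at constant speed. We call this a \emph{transfer}. By \eqref{eq:exits}, it ends in $S_{Q^\pm}$, over the core $K_{Q^\pm}$.

If $x_0$ is in a bridge, or in a sheet $S_Q$ over $Q\setminus K_Q$, begin with a transfer. In all cases, the lift is now in a sheet $S_Q$ over $K_Q$. In particular $Q$ has a parent $Q'$. Keep $\zeta$ constant until the first time at which
\[
\operatorname{dist}(q(t),K_Q)=\tfrac12\delta(Q'),
\]
or until $T$ if there is no such time before $T$. Meanwhile the path remains in $Q$. If $T$ has not been reached, the path is now in $Q\setminus K_Q$. By \eqref{eq:exits} we can transfer to a child, and we repeat the procedure.

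Suppose that it never stops. It then visits boxes $Q_1,Q_2,\dots$, each a child of the preceding one. The path covers the distances $\delta(Q_j)/2$ on disjoint time intervals, so $\delta(Q_j)\to0$. By \eqref{eq:contract}, $|Q_j|\to0$. But every $Q_j$ meets the compact set $q([0,T])\subset G$. Thus $\operatorname{dist}(Q_j,\R^D\setminus G)$ is bounded away from zero for large $j$, which contradicts $\delta(Q_j)\to0$.

So $T$ is reached after finitely many transfers. Along the resulting lift $\zeta$ is piecewise affine, hence the lift is Lipschitz. $\Box$

\subsection{Construction of a Model inside $N\times\R$}\label{app:open}

\begin{lemma}\label{lem:lift}
Let $X\subseteq N\times\R$ be open. Suppose that, for each $q\in N$:
\begin{enumerate}
\item[(a)] $\{q\}\times[R(q),\infty)\subseteq X$ for some $R(q)\in\R$;
\item[(b)] $q$ has an open neighborhood $O$ such that $O\times\{\zeta\}\subseteq X$ for arbitrarily large values of $\zeta$.
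\end{enumerate}
Then every Lipschitz path $q$ has a Lipschitz lift from $(q(0),\zeta_0)$, for every $\zeta_0\ge R(q(0))$.
\end{lemma}

\emph{Proof:} Choose $0=t_0<\dots<t_r=T$ such that each $q([t_{j-1},t_j])$ lies in a set $O_j$ as in (b). For $j\ge1$, choose $\zeta_j\ge\max_iR(q(t_i))$ with $O_j\times\{\zeta_j\}\subseteq X$. By (a), the compact vertical segment from $\zeta_{j-1}$ to $\zeta_j$ over $q(t_{j-1})$ lies in $X$. So does the same segment over $q(t)$, for $t$ close to $t_{j-1}$. Move $\zeta$ from $\zeta_{j-1}$ to $\zeta_j$ at constant speed just after $t_{j-1}$, and keep it constant until $t_j$. $\Box$

We use the following standard notation here and in the next subsection. Triangulate $N$ and pass to the barycentric subdivision. Color each vertex by the dimension of the simplex of which it is the barycenter. The vertices of any simplex of the subdivision then have distinct colors in $\{0,\dots,n\}$. Write each point in its smallest simplex as
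\[
q=\sum_{i=0}^n\theta_i(q)\,v_i(q),
\]
where $v_i(q)$ has color $i$, and $\theta_i(q)=0$ if this color is absent. The functions $\theta_i$ are continuous. The open set $V_i=\{\theta_i>0\}$ is a disjoint union of open stars of vertices. These are contractible, and $v_i$ is constant on each of them.

\emph{Proof of Theorem~\ref{thm:main}.2:} Choose weights $a^l\in(1,2)^{n+1}$, $l=0,1,\dots$, such that the pairs $(a^{2l},a^{2l+1})$ are dense in $(1,2)^{2n+2}$ and, for each $i\ne j$, the ratios $a_i^l/a_j^l$ are pairwise distinct. This can be done inductively, since each choice must avoid only finitely many hyperplanes.

Let $A_l$ be the open set of points $q$ at which $i\mapsto a_i^l\theta_i(q)$ has a unique maximizer $i$. On $A_l$, put $b_l(q)=v_i(q)$ for this $i$. The map $b_l$ is locally constant. Define
\[
X=\{(q,\zeta):\ \zeta>1,\ \ q\in A_l\text{ for every integer $l$ with }|l-\zeta|\le1\}.
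\]
This set is open, since the closed sets $(N\setminus A_l)\times[l-1,l+1]$ form a locally finite family. For $(q,\zeta)\in X$ with $l\le\zeta\le l+1$, put
\[
b(q,\zeta)=(l+1-\zeta)\,b_l(q)+(\zeta-l)\,b_{l+1}(q).
\]
The map $b$ is continuous and takes values in the $1$-skeleton. Also $b(q,\zeta)$ lies in the smallest closed simplex containing $q$, so linear interpolation is a homotopy from $\pi$ to $b$. Since $N$ is simply connected, the inclusion of its $1$-skeleton is homotopic to a constant. Hence so is $\pi$, and Lemma~\ref{lem:null} provides the model.

It remains to check the hypotheses of Lemma~\ref{lem:lift}. If $q\notin A_l$, then $a_i^l\theta_i(q)=a_j^l\theta_j(q)>0$ for some $i\neq j$. For given $q,i,j$, this happens for at most one $l$, which proves (a). Given $q$, choose $a\in(1,2)^{n+1}$ for which the maximizer at $q$ is unique. It stays unique for all points in a neighborhood $O$ of $q$ and all weights near $a$. By density, $O\subseteq A_{2l}\cap A_{2l+1}$ for infinitely many $l$. For these, $O\times\{2l+\frac12\}\subseteq X$ when $l\ge1$, which proves (b). $\Box$

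\subsection{Computation of the Number of Charts}\label{app:charts}

We prove Theorem~\ref{thm:charts}. The inclusion of each $V_i$ in $N$ is homotopic to a constant, since its components are contractible and $N$ is connected. Lemma~\ref{lem:null} gives statement 1).

\subsubsection{From a Feedback to a Chart}
A chart gives the continuous feedback $\Phi(\cdot,w)$, for any $w\in W$. Conversely, suppose that the open set $V$ carries a continuous feedback. If $k=0$, each $U(q)$ is a point depending smoothly on $q$, and there is nothing to prove. Let $k\ge1$.

The set $\Sigma=U(q_*)$ is a compact connected manifold with corners. Let $\C^\circ$ and $\Sigma^\circ$ be the parts of $\C$ and $\Sigma$ where all the inequalities are strict. Then $\Sigma^\circ$ is the manifold interior of $\Sigma$, so it is connected. Transport preserves manifold interiors, so $\C^\circ\to N$ is a smooth fiber bundle with fiber $\Sigma^\circ$.

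As in Appendix~\ref{app:local}, the rank condition and a partition of unity give a smooth field $Z(q,u)\in\R^m$ such that $\partial_uc_i\,Z=0$ near $\C$ for $i\le l_0$, and $\partial_uc_i\,Z=-1$ on $\C\cap\{c_i=0\}$ for $i>l_0$. At positive times, the flow of $\dot u=Z(q,u)$ maps $\C$ into $\C^\circ$. So $\C^\circ$ has a continuous section over $V$. Continuous sections of smooth bundles can be approximated by smooth ones \cite[\S6.7]{Steenrod}. Let $s$ be a smooth section.

Triangulate $V$, and define $\theta_j$ and $V_j$ as in Appendix~\ref{app:open}. The sets $V_j'=\{\theta_j\ge1/(n+1)\}$ are closed in $V$ and cover it. Lemma~\ref{lem:null} gives invertible charts $(\Phi_j,\Psi_j)$ on $V_j$ with control set $\Sigma$. Put $s_j(q)=\Psi_j(q,s(q))\in\Sigma^\circ$.

Each point of $\Sigma$ has a neighborhood diffeomorphic to some $[0,\infty)^i\times\R^{k-i}$, with the point at the origin. Squaring the first $i$ coordinates gives a smooth map $\R^k\to\Sigma$ which sends the closed unit ball onto a neighborhood of that point. By compactness, finitely many such neighborhoods $\Sigma_1,\dots,\Sigma_r$ cover $\Sigma$.

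In the closed unit ball $W$ of $\R^k$, choose disjoint open balls $B_{ja}$, for $0\le j\le n$ and $1\le a\le r$, and smaller closed balls $B_{ja}'\subset B_{ja}$. After affine changes of variable, we have smooth maps $\psi_{ja}:\R^k\to\Sigma$ with $\psi_{ja}(B_{ja}')=\Sigma_a$.

Both $s_j$ and $\psi_{ja}$ are smoothly homotopic within $\Sigma$ to a fixed point of $\Sigma^\circ$. For $s_j$, this holds because the components of $V_j$ are contractible and $\Sigma^\circ$ is connected. For $\psi_{ja}$, first contract $\R^k$ to a point whose image is in $\Sigma^\circ$, and then follow a path in $\Sigma^\circ$. Concatenating, we obtain smooth maps
\[
h_{ja}:[0,1]\times V_j\times\R^k\to\Sigma,\qquad h_{ja}(0,q,w)=s_j(q),\quad h_{ja}(1,q,w)=\psi_{ja}(w).
\]
Let $\chi_{ja}:V\times\R^k\to[0,1]$ be smooth, supported in $V_j\times B_{ja}$ and equal to $1$ on $V_j'\times B_{ja}'$. Define
\[
\Phi(q,w)=\begin{cases}
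\Phi_j\big(q,h_{ja}(\chi_{ja}(q,w),q,w)\big),&(q,w)\in V_j\times B_{ja},\\
s(q),&\text{elsewhere}.
\end{cases}
\]
The first expression equals $s(q)$ off the support of $\chi_{ja}$, so $\Phi$ is smooth. It takes its values in $U(q)$. If $q\in V_j'$, then $\Phi(q,W)$ contains $\Phi_j(q,\Sigma_a)$ for every $a$, and therefore equals $U(q)$. This is the required chart.

\subsubsection{Upper Bounds}
We recall the argument for Schwarz's bound. Use the triangulation of $N$. The set $V_{2i}\cup V_{2i+1}$, with $V_{n+1}=\emptyset$, deformation retracts onto the graph spanned by the vertices of these two colors. A bundle with path-connected fiber has a section over a graph, and homotopy lifting extends it to $V_{2i}\cup V_{2i+1}$. These $\lfloor n/2\rfloor+1$ sets cover $N$. If the fiber is contractible, a section extends over the successive skeleta to all of $N$. This completes statement 2).

\subsubsection{Sharpness}
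We use the following standard fact \cite{Schwarz}. If open sets $O_1,\dots,O_r$ cover $N$, and cohomology classes $a_1,\dots,a_r$ vanish on $O_1,\dots,O_r$ respectively, then their product is zero.

For the first bound, let $N=\R P^n$ be the set of lines in $\R^{n+1}\subset\R^{n+2}$. Let $\Pi_q$ be the orthogonal projection onto the line $q$, and
\[
U(q)=\{u\in\R^{n+2}:\ |u|^2=1,\ |\Pi_qu|^2\le\tfrac12\}.
\]
This constraint is regular, and $U(q)$ is homeomorphic to $S^n\times[0,1]$. In an invertible chart, each $\Phi(q,\cdot):W\to U(q)$ is a homeomorphism. So a boundary point $w$ of the manifold $W$ is always sent to a boundary point, and $\Pi_q\Phi(q,w)$ is a nowhere vanishing section of the tautological line bundle. Its Stiefel--Whitney class $a$ therefore vanishes on the domain of the chart. Since $a^n\ne0$, at least $n+1$ invertible charts are needed.

The second bound is trivially attained for $n=1$. For $n\ge2$, put $r=\lfloor n/2\rfloor$ and $N=(S^2)^r\times\R^{n-2r}$. Denote the spherical components by $e_i$, and impose $|u_i|^2=1$ and $u_i\cdot e_i=0$ for $u_i\in\R^3$, $i\le r$. This constraint is regular and its control sets are tori. Let $a_i\in H^2(N;\R)$ be the pullback by $e_i$ of the Euler class of $S^2$. A continuous feedback gives nowhere vanishing sections of all the bundles $e_i^*TS^2$, so all the $a_i$ vanish on its domain. Since $a_1\cdots a_r\ne0$, at least $r+1$ charts are needed. $\Box$

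\subsection{Proof of the Obstructions for a Fleet}\label{app:fleet}

We prove Proposition~\ref{prop:fleet}. Choose distinct points $\bm P_0,\dots,\bm P_J$ of $S^2$. The $J+1$ open sets $\{q:\bm e_i\ne\bm P_j\text{ for all }i\}$ cover $N$, by the pigeonhole principle. On the $j$-th one, the rotations $\mathcal R(-\bm P_j,\bm e_i)$ define an invertible chart.

Let $a_i\in H^2(N;\R)$ be the pullback by $\bm e_i$ of the Euler class of $S^2$. Since $N$ is homotopy equivalent to $(S^2)^{2J}$, these classes are linearly independent and $a_1\cdots a_J\ne0$. We claim that
\begin{equation}\label{eq:kill}
\pi^*a_1=\dots=\pi^*a_J=0\quad\text{in every invertible model}.
\end{equation}
For $x,x'\in X$, the smooth maps $\Phi(x,\Psi(x',\cdot))$ and $\Phi(x',\Psi(x,\cdot))$ restrict to mutually inverse bijections between $U(\pi(x'))$ and $U(\pi(x))$. Their differentials thus give mutually inverse linear bijections between the tangent cones. The largest linear subspace of a tangent cone has dimension $2J$ minus the number of active inequalities. So the number of inequalities active at $\Phi(x,w)$ does not depend on $x$. Choose $w$ for which it is $J$. For each $i$, the component of $\bm u_i$ orthogonal to $\bm e_i$ then has norm $\sin\alpha$. It is a nowhere vanishing section of $(\bm e_i\circ\pi)^*TS^2$, which proves \eqref{eq:kill}.

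By \eqref{eq:kill} and the product argument of Appendix~\ref{app:charts}, $J$ invertible charts cannot cover $N$.

Suppose next that a complete invertible model has no additional state. Then $\pi$ is a local diffeomorphism, so lifts of paths are unique. Lifting the radii of a coordinate ball, from each point over its center, shows that $\pi$ is a covering. Since $N$ is simply connected, $\pi$ has a global section. Hence $\pi^*$ is injective, which contradicts \eqref{eq:kill}. One additional state suffices by Theorem~\ref{thm:main}.1. This also proves Theorem~\ref{thm:main}.3.

Finally, suppose that an invertible model is a locally trivial fibration over $N$ with one-dimensional fibers. Restrict it to a connected component of $X$. Since $N$ is simply connected, the fiber is then a line or a circle. For a line, $\pi^*$ is injective. For a circle, the Gysin sequence shows that the kernel of $\pi^*$ in $H^2(N;\R)$ has dimension at most one. By \eqref{eq:kill}, $J\le1$. $\Box$

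\end{document}
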